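\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bT}{\mathbb{T}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Solution Set of Recursive Utility with Investment Losses: Universality, Finiteness, and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how badly uniqueness can fail in Guo and He's model of recursive utility with investment gains and losses. We keep their finite irreducible Markov chain and their growth condition, and study the set of nonnegative Markovian solutions, which has at most two points when there is one state. Suppose the elasticity of intertemporal substitution is $1/2$ and relative risk aversion is an integer greater than one. We prove that the nonempty solution sets are then, up to homeomorphism, exactly the compact polyhedra with an isolated point. Every compact real algebraic set, plus one point, occurs with all solutions strictly positive. For the same preferences and rational data, deciding non-uniqueness is complete for the existential theory of the reals, and hence NP-hard. In contrast, when the elasticity is at least one and risk aversion is at most one, the solution set is always finite, and every finite cardinality occurs.
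\end{abstract}

\section{Introduction}

\citet{GH} study an agent who cares about her consumption and, separately, about the gains and losses on her risky holdings, as in the narrow framing model of \citet{BHT} and \citet{BH}. The agent has a constant elasticity of intertemporal substitution (EIS) and a constant relative risk aversion degree (RRAD), and her utility solves a recursion with no terminal date. When the market state follows a finite irreducible Markov chain, her Markovian utility processes are the fixed points of an increasing, concave operator $\bT$.

Under a growth condition, Guo and He prove that $\bT$ has exactly one positive fixed point if gain-loss utility is never negative. With negative gain-loss utility and a single state, they find zero, one, or two fixed points. For several states they give a sufficient condition for uniqueness, which they describe as nearly necessary. These results suggest two possible improvements. One is to bound the number of fixed points in terms of the number of states. The other is to sharpen the sufficient condition into an exact one that is still easy to check.

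In the present paper, we show that the first improvement is impossible in general, and that the second is impossible unless $\mathrm{P}=\mathrm{NP}$. All of our models satisfy the growth condition. Already with four states, $\bT$ can have a circle of fixed points. Our main result concerns an EIS of $1/2$, any integer RRAD greater than one, and any discount factor. For every compact semialgebraic set $Z$, we construct a model whose fixed points are the greatest one together with a copy of $Z$ (Theorem~\ref{th:universal}). If $Z$ is algebraic, all of these fixed points are strictly positive; otherwise they may vanish in some auxiliary states. The result is topologically the best possible, because a nonempty fixed point set is always homeomorphic to a compact polyhedron in which the greatest fixed point is isolated.

The construction is efficient. For the same preferences, it shows that deciding whether there is a second fixed point is as hard as deciding whether a system of polynomial equations has a real solution (Theorem~\ref{th:complexity}). This remains true if only positive fixed points are counted.

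Some restriction on preferences is needed for universality. We prove that if the EIS is at least one and the RRAD is at most one, then every model that satisfies the growth condition has finitely many fixed points (Theorem~\ref{th:finite}). No genericity assumption is made. We do not determine whether infinite fixed point sets occur for preferences outside these two regimes.

The main technical obstacle to universality is that future utilities enter $\bT$ with nonnegative weights, whereas encoding polynomial equations requires subtraction. We add a large common positive term to the equations, which makes the weights positive, and then force that term to take one prescribed value at every fixed point except the greatest. The finiteness theorem uses a different method: a curve of fixed points would give a bounded nonconstant entire function.

The multiplicity we find need not come from fundamentals. Take an EIS of $1/2$, an RRAD of two, and any one-state model with losses that has two fixed points; the losses may be arbitrarily small. Letting the agent observe a suitable payoff-irrelevant Markov chain then creates a sphere of utility processes, of any prescribed positive dimension (Proposition~\ref{prop:sunspot}).

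Section~\ref{se:lit} discusses earlier work, and Section~\ref{se:model} gives the model and first examples. Section~\ref{se:set} describes the fixed point sets, Section~\ref{se:complexity} treats the complexity of uniqueness, and Section~\ref{se:conclusion} concludes. All proofs are in the Appendix.

\section{Literature Review}\label{se:lit}

Without gain-loss utility, the recursion is that of \citet{EZ}. \citet{MM}, \citet{HS}, and \citet{BS} give conditions for existence and uniqueness. \citet{Christensen} and \citet{MS} allow unbounded environments and also give examples of multiplicity, which rely on an unbounded state variable or on dependence on calendar time. Neither source is present here.

The closest work is \citet{GH}. Besides the results described above, that paper contains a three-state example with at least two fixed points. \citet{RS} and \citet{ONeil} obtain existence and uniqueness results for versions of narrow framing, and \citet{GH2} modify the preferences to remove the difficulty caused by losses. To our knowledge, no earlier paper exhibits infinitely many fixed points of $\bT$ on a finite irreducible chain, or proves finiteness for arbitrary losses and any number of states.

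The special role of the greatest fixed point is familiar for monotone concave operators; see \citet{Amann} and \citet{Christensen}, who shows that a stable fixed point must be the greatest one. Our comparison arguments are of this standard kind, and the proof that the greatest fixed point is isolated adapts the uniqueness argument of \citet[Theorem 2]{GH}. Our contribution concerns the remaining fixed points.

Universality theorems have precedents in economics. \citet{MasColell} realizes compact sets as sets of equilibrium prices, and \citet{Datta} realizes real algebraic varieties as sets of totally mixed Nash equilibria. Here the functional form is fixed, and the map must be both increasing and concave. The idea of reducing polynomial equations to addition and inversion is taken from \citet{AAM}; see also \citet{AM}. Our Lemma~\ref{le:elementary} is a variant of their reduction, proved here because we need to control the number of equations.

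Finally, monotone equations with reciprocal terms, similar to those in Example~\ref{ex:circle}, arise in power networks with constant-power loads \citep{Matveev}. For the different equations of alternating-current power flow, \citet{Lindberg} obtain continua of solutions by pairing the nodes of a complete network, as we pair states in that example. Table~\ref{ta:lit} summarizes what is known about $\bT$.

\begin{table}[ht]
\centering\small
\caption{Fixed points on a finite irreducible chain under the growth condition. The EIS is $1/\rho$ and the RRAD is $\gamma$.}\label{ta:lit}
\medskip
\begin{tabular}{l|p{0.34\textwidth}|p{0.42\textwidth}}
\hline
 & Assumption & Fixed points\\
\hline
Guo and He & nonnegative gain-loss utility & exactly one positive fixed point\\
 & their sufficient condition & exactly one\\
 & one state, with losses & zero, one, or two\\
\hline
This paper & $\rho\le1$ and $\gamma\le1$ & any finite number, never infinitely many\\
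 & $\rho=2$ and $\gamma\in\{2,3,\dots\}$ & none, or any compact polyhedron with an isolated point\\
\hline
\end{tabular}
\end{table}

\section{Model and Examples}\label{se:model}

\subsection{Model}

Fix preference parameters $\beta\in(0,1)$, $\rho>0$, and $\gamma>0$. The aggregator is
\[
H(c,z):=\big[(1-\beta)c^{1-\rho}+\beta z^{1-\rho}\big]^{1/(1-\rho)}\quad(\rho\ne1),\qquad H(c,z):=c^{1-\beta}z^\beta\quad(\rho=1),
\]
extended continuously to $[0,\infty)^2$. The function $H(1,\cdot)$ is strictly increasing and strictly concave.

The market state $\{X_t\}$ is a Markov chain on a finite set $\bX$ with transition matrix $P$. Log consumption growth is $\kappa=\kappa(X_t,X_{t+1},Y_{t+1})$, where $Y_{t+1}$ is noise and the conditional law of $(X_{t+1},Y_{t+1})$ given the past depends only on $X_t$. For $f:\bX\to[0,\infty)$, the certainty equivalent of $e^{\kappa}f(X_{t+1})$ in state $x$ is
\[
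\bM f(x):=\Big(\sum_yK_{xy}f(y)^{1-\gamma}\Big)^{\frac1{1-\gamma}}\quad(\gamma\ne1),\qquad
\bM f(x):=e^{\E[\kappa\mid X_t=x]}\prod_yf(y)^{P_{xy}}\quad(\gamma=1).
\]
Here $y$ ranges over the states with $P_{xy}>0$, and $K_{xy}:=P_{xy}\E[e^{(1-\gamma)\kappa}\mid X_t=x,X_{t+1}=y]$. The expectations are assumed finite. If $\gamma\ge1$ and $f$ vanishes at a successor of $x$, then $\bM f(x)=0$. The operator $\bM$ is continuous, increasing, concave, and positively homogeneous.

Let $\varpi(x)\in\R$ be the gain-loss utility per unit of consumption in state $x$. Utility per unit of consumption is a fixed point of
\begin{equation}\label{eq:T}
\bT f(x):=H\big(1,\bM f(x)+\varpi(x)\big),\qquad x\in\bX.
\end{equation}
The domain of $\bT$ is $\{f\ge0:\bM f+\varpi\ge0\}$. As in \citet[Theorem 2]{GH}, we consider all fixed points in this domain, and we denote their set by $\cF$. A fixed point is \emph{positive} if it is strictly positive in every state.

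When $P$ is irreducible, there are a number $\delta>0$ and a positive function $\bar v$ such that $\bM\bar v=\delta\bar v$ \citep[Proposition 1]{GH}. For $\gamma\neq1$, $\delta^{1-\gamma}$ is the spectral radius of $K$. For constant $\kappa$, $\delta=e^\kappa$. We call a model \emph{admissible} if it satisfies the following assumption, which is the one made by Guo and He.

\begin{assumption}\label{as:main}
The state space is finite, $P$ is irreducible, and $\beta\delta^{1-\rho}<1$.
\end{assumption}

\subsection{Examples}

\subsubsection{Narrow Framing}\label{sss:framing}

For $\gamma\ne1$, the operator $\bT$ depends only on $(K,\varpi)$. Every irreducible nonnegative matrix $K$ and every vector $\varpi$ arise in the narrow framing model with a single stock, as follows.

Obtain $P$ by normalizing the rows of $K$. Let $\{Y_t\}$ be i.i.d., independent of $\{X_t\}$, and take two positive values. The agent consumes half of her wealth and invests the rest in a stock with gross return $R_{t+1}=2g(X_t)Y_{t+1}$. Then $e^\kappa=g(X_t)Y_{t+1}$, and we choose $g(x)>0$ to match the row sums of $K$. With framing weight $b$, loss aversion $k\ge1$, and risk-free return $r_0(x)$,
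\[
\varpi(x)=b\,\E\big[(R_{t+1}-r_0(x))^+-k(R_{t+1}-r_0(x))^-\mid X_t=x\big].
\]
The expectation changes continuously from positive to negative as $r_0(x)$ moves from the lower stock return to the higher one. For large $b$, we can therefore match every $\varpi(x)$ with a risk-free return strictly between the two.

\subsubsection{Payoff-Irrelevant States}

\begin{example}\label{ex:circle}
Let $\rho=\gamma=2$, $\beta=1/2$, $e^\kappa\equiv3$, and $\varpi\equiv-1$. There are four states $1,1',2,2'$, and $i'$ denotes the partner of $i$, so that $(i')'=i$. From state $i$, the chain moves with equal probability to each of the three states other than $i'$. Then
\[
\bT f(i)=2-\frac29\sum_{j\ne i'}\frac1{f(j)}.
\]
Consider the positive functions that satisfy
\[
f(1)f(1')=f(2)f(2')=\tfrac29,\qquad f(1)+f(1')+f(2)+f(2')=2.
\]
For each of them, $\bT f(i)=2-\sum_{j\ne i'}f(j')=f(i)$. These functions form a closed curve through $(\frac13,\frac23,\frac13,\frac23)$.
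\end{example}

The numbers in this example were chosen for easy arithmetic. The phenomenon does not depend on them.

\begin{proposition}\label{prop:sunspot}
Let $\rho=\gamma=2$. Suppose the one-state model with $e^\kappa\equiv\delta$ and $\varpi\equiv-\ell<0$ has two fixed points. For every $d\ge2$, there is an admissible model with the same $\beta$ and the same constant $\kappa$ and $\varpi$ in which $\cF$ is the disjoint union of the two constant fixed points and a set homeomorphic to the sphere $S^{d-1}$. All of its fixed points are positive.
\end{proposition}

The hypothesis holds for all sufficiently small $\ell>0$ whenever the growth condition $\beta<\delta$ holds. Indeed, the bounded concave function $f\mapsto H(1,\delta f)$ vanishes at zero and has slope $\delta/\beta>1$ there.

\section{The Set of Utility Processes}\label{se:set}

\subsection{Properties Common to All Preferences}

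By a \emph{compact polyhedron} we mean a space homeomorphic to a finite simplicial complex.

\begin{proposition}\label{prop:structure}
In an admissible model, $\cF$ is either empty or a compact polyhedron. In the latter case it has a greatest element $f^*$, and $f^*$ is an isolated point of $\cF$.
\end{proposition}

\begin{proposition}\label{prop:count}
Fix any $\beta$, $\rho$, and $\gamma$, and integers $n\ge1$ and $0\le N\le2^n$. There is an admissible model with $n+2$ states that has exactly $N$ fixed points, all positive.
\end{proposition}

Thus every finite cardinality occurs for all preferences. Whether anything else occurs depends on $\rho$ and $\gamma$.

\subsection{Case of EIS One Half and Integer RRAD}

A subset of $\R^r$ is \emph{algebraic} if it is the zero set of a polynomial. It is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities.

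\begin{theorem}\label{th:universal}
Let $\beta\in(0,1)$, $\rho=2$, and $\gamma\in\{2,3,\dots\}$. Let $Z\subset\R^r$, $r\geq 1$, be a compact semialgebraic set, possibly empty. There are an admissible model with $\cF\ne\emptyset$, states $x_1,\dots,x_r$, a number $c>0$, and a vector $z_0\in\R^r$ such that
\[
f\mapsto\big(f(x_1),\dots,f(x_r)\big)
\]
is a homeomorphism from $\cF\setminus\{f^*\}$ onto $cZ+z_0$. If $Z$ is algebraic, the model can be chosen so that all fixed points are positive.
\end{theorem}

A finite simplicial complex is a compact semialgebraic set, and it remains one when an isolated point is deleted. Theorem~\ref{th:universal} is therefore a converse to Proposition~\ref{prop:structure}.

\begin{corollary}
Let $\beta\in(0,1)$, $\rho=2$, and $\gamma\in\{2,3,\dots\}$. A nonempty topological space is homeomorphic to the fixed point set of an admissible model if and only if it is a compact polyhedron with an isolated point.
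\end{corollary}

We comment on the theorem and its proof.

(i) The mechanism is visible in Example~\ref{ex:circle}. On the circle, the sum of the four numbers $1/f(j)$ is constant. Omitting one term from this sum has the same effect as subtracting that term from a constant. Positive weights can thus imitate negative ones.

(ii) In the general construction, a similar sum $\Lambda$ enters the equation of every state with losses. One pair of states, together with one domain constraint $\bM f(x)+\varpi(x)\ge0$, forces $\Lambda$ to equal a prescribed constant at every fixed point other than $f^*$. The remaining pairs then compute reciprocals and impose linear equations. Further domain constraints impose inequalities.

(iii) A fixed point has a zero coordinate only where one of these further inequalities binds. Algebraic sets need no such inequalities, which explains the last statement of the theorem.

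(iv) By Section~\ref{sss:framing}, these models are narrow framing models with one stock. They rely on exact identities among the coefficients, and we do not claim that their fixed point sets survive perturbation.

\subsection{Case of EIS at Least One and RRAD at Most One}

\begin{theorem}\label{th:finite}
If $\rho\le1$ and $\gamma\le1$, then every admissible model has finitely many fixed points.
\end{theorem}

The theorem allows arbitrary losses, irrational exponents, and fixed points on the boundary of the domain. By Proposition~\ref{prop:count}, nothing more can be said about the topology of $\cF$ in this regime, and any bound on its cardinality must grow at least exponentially with the number of states.

The two regimes differ in their complex solutions. When $\rho,\gamma\le1$, the recursion can be written with positive exponents only, so the triangle inequality bounds its complex solutions as well as its real ones. With negative exponents, cancellation can produce poles, and the bound is lost.

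\section{Complexity of Verifying Uniqueness}\label{se:complexity}

The class $\exists\R$ consists of the decision problems that reduce in polynomial time to deciding an existential sentence about polynomial equations and inequalities over the reals. It contains NP.

\begin{theorem}\label{th:complexity}
Fix a rational $\beta\in(0,1)$, $\rho=2$, and $\gamma\in\{2,3,\dots\}$. Given an irreducible nonnegative rational matrix $K$ and a rational vector $\varpi$, deciding whether $\bT$ has at least two fixed points is $\exists\R$-complete. The problem remains $\exists\R$-hard for admissible models in which a fixed point exists and all fixed points are positive.
\end{theorem}

Consequently, unless $\mathrm P=\mathrm{NP}$, any sufficient condition for uniqueness that can be checked in polynomial time fails for some admissible model whose utility process exists, is positive, and is unique. The theorem concerns uniqueness of the fixed point. It says nothing about the cost of approximating $f^*$.

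\section{Conclusion}\label{se:conclusion}

We determined the possible topological types of the solution set of recursive utility with gains and losses in two preference regimes, on finite irreducible chains and under the usual growth condition. With an EIS of at least one and an RRAD of at most one, the set is finite and can have any cardinality. With an EIS of $1/2$ and an integer RRAD above one, it can be any compact polyhedron with an isolated point, and deciding non-uniqueness is $\exists\R$-complete. It remains open whether infinite solution sets occur for other preferences, such as an EIS and an RRAD that both exceed one.

\appendix
\section{Proofs}

Call a set \emph{definable} if it is definable, with parameters, in the real field with exponentiation. This includes every set obtained by Boolean operations and projections from inequalities involving polynomials and real powers. In particular, $\cF$ is definable. This structure is o-minimal \citep{Wilkie}, so triangulation and $C^1$ cell decomposition \citep[Chapters 7 and 8]{vdD} give the following facts.
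\begin{itemize}
\item[(D1)] A nonempty compact definable set is a compact polyhedron.
\item[(D2)] An infinite definable set contains a $C^1$ arc whose derivative never vanishes.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:sunspot}]
On an irreducible chain with $\varpi\equiv-\ell$, every fixed point is positive. Otherwise $\bM f+\varpi$ would equal $-\ell$ at a predecessor of a state where $f$ vanishes. With $h=1/f$, the fixed point equation is $h=\mu(Ph)$, where
\[
\mu(s):=1-\beta+\frac{\beta s}{\delta-\ell s},\qquad 0\le s<\delta/\ell .
\]
By hypothesis, this strictly convex function has two fixed points $0<h_-<h_+$. Hence $\lambda:=\mu'(h_+)>1$. Also $h_-=\mu(h_-)>\beta h_-/\delta$, which is the growth condition.

Let $n:=2d$ and choose $N$ with $\lambda^N>n-1$. By induction, the iterate $\mu^N$ is an increasing fractional linear function, defined on an interval $[0,p)$ with $p>h_+$, that tends to infinity at $p$. Thus $\mu^N(s)=s_1+s_2^2/(p-s)$ for some $s_1\in\R$ and $s_2>0$. In the coordinate $w=(s-s_1)/s_2$, it becomes $w\mapsto1/(a-w)$ for a constant $a$. The derivative of this map at a fixed point $w$ is $w^2$. Its fixed points are therefore $w_\pm=\lambda^{\pm N/2}$, and
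\begin{equation}\label{eq:a}
a=w_++w_->\sqrt{n-1}+\frac1{\sqrt{n-1}}=\frac n{\sqrt{n-1}}.
\end{equation}

Take $n$ labels arranged in $d$ pairs $\{i,i'\}$, and states $(i,k)$ with $1\le k\le N$. The chain moves from $(i,k)$ to $(i,k+1)$ if $k<N$. From $(i,N)$ it moves to $(j,1)$, with $j$ uniform over the labels other than $i'$. It is irreducible because $d\ge2$. A fixed point is determined by its values at the states $(i,1)$. In the coordinate $w$, these values form a positive solution of
\begin{equation}\label{eq:sun}
\frac1{w_i}=a-\frac1{n-1}\sum_{j\ne i'}w_j .
\end{equation}
Conversely, the least coordinate $\underline w$ of a positive solution satisfies $\underline w+1/\underline w\le a$, so $\underline w\ge w_-$. The averages in \eqref{eq:sun} thus lie in $[w_-,a)$, which corresponds to $[h_-,p)$. Hence each positive solution gives a fixed point.

Put $D:=a-\sum_jw_j/(n-1)$. Then \eqref{eq:sun} reads $Dw_i+w_iw_{i'}/(n-1)=1$. If $D\ne0$, comparing the equations for $i$ and $i'$ gives $w_i=w_{i'}$. Every $w_i$ is then the unique positive root of $Dw+w^2/(n-1)=1$, so the solution is constant. The solutions with $D=0$ are those whose $d$ pairs have the form $\sqrt{n-1}\,(e^{\theta_j},e^{-\theta_j})$ with
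\[
\sum_{j=1}^d\cosh\theta_j=\frac{a\sqrt{n-1}}2 .
\]
By \eqref{eq:a}, the right-hand side exceeds $d$. This level set is therefore the boundary of a compact convex body, and is homeomorphic to $S^{d-1}$. It excludes $\theta=0$, so it contains no constant solution.
\end{proof}

\begin{lemma}\label{le:bound}
In an admissible model, the set $\{f\ge0:f\le H(1,\bM f+|\varpi|)\}$ is bounded.
\end{lemma}

\begin{proof}
As $t\to\infty$, $H(1,t\delta\bar v+|\varpi|)/t\to H(0,\delta\bar v)$. The limit is $0$ if $\rho\ge1$, and is $\beta^{1/(1-\rho)}\delta\bar v<\bar v$ if $\rho<1$. So there is $t_0$ such that $H(1,t\delta\bar v+|\varpi|)<t\bar v$ in every state for all $t\ge t_0$. Given $f$ in the set, let $t:=\max_xf(x)/\bar v(x)$. At a maximizing state, $t\bar v=f\le H(1,t\delta\bar v+|\varpi|)$. Hence $t<t_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
The set $\cF$ is closed, and it is bounded by Lemma~\ref{le:bound}. Suppose it is nonempty. By (D1) it is a compact polyhedron. Its pointwise supremum $f^*$ lies in the domain of $\bT$ and satisfies $f^*\le\bT f^*$. The iterates $\bT^nf^*$ increase and are bounded by Lemma~\ref{le:bound}. Their limit is a fixed point that dominates $f^*$, so it equals $f^*$.

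Suppose $f_k\in\cF\setminus\{f^*\}$ and $f_k\to f^*$. After passing to a subsequence, the nonempty set $\bX_0:=\{x:f_k(x)<f^*(x)\}$ does not depend on $k$. Fix $k$ with $f_k>f_1$ on $\bX_0$, and let
\[
t:=\min_{x\in\bX_0}\frac{f_k(x)-f_1(x)}{f^*(x)-f_1(x)}\in(0,1).
\]
Then $f_k\ge(1-t)f_1+tf^*$, with equality at some $x\in\bX_0$. The numbers $z_1:=\bM f_1(x)+\varpi(x)$ and $z^*:=\bM f^*(x)+\varpi(x)$ differ, because $f_1(x)\ne f^*(x)$. Monotonicity and concavity of $\bM$, and strict concavity of $H(1,\cdot)$, give
\[
f_k(x)\ge H\big(1,(1-t)z_1+tz^*\big)>(1-t)f_1(x)+tf^*(x)=f_k(x),
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Take $\kappa\equiv0$, so that $\delta=1$ and the growth condition holds. The strictly concave function $H(1,z)-z$ is nonnegative at $0$, increases near $0$, and tends to $-\infty$. Choose $\ell$ strictly between its value at $0$ and its maximum. Then $a=H(1,a-\ell)$ has exactly two roots $a_-<a_+$. Both are simple and exceed $\ell$.

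The states are $1,\dots,n,x^+,x^-$. State $j$ stays put with probability $1-\epsilon$ and otherwise moves to $x^+$. State $x^+$ moves to $x^-$, and $x^-$ moves to $j$ with probability $2^{j-1}/(2^n-1)$. For $s\in\{-,+\}^n$, let $\mu_s$ be the value of $\bM f(x^-)$ when $f(j)=a_{s_j}$ for all $j$. These $2^n$ positive numbers are distinct, by uniqueness of binary expansions. Choose $\ell'>0$ so that exactly $N$ of them exceed $\ell'$ and none equals $\ell'$. Set $\varpi(j)=-\ell$, $\varpi(x^+)=1$, and $\varpi(x^-)=-\ell'$.

Choose $C>\max(1,a_+)$ such that $H(1,t+1)<t$ for $t\ge C$. Every fixed point satisfies $\max f\le H(1,\max f+1)$, so $w:=f(x^+)\in[1,C]$. Given $w$, the equation for $f(j)$ has at most two solutions, by strict concavity. For small $\epsilon$, the implicit function theorem provides two. As functions of $w$, they converge in $C^1[1,C]$ to the constants $a_\pm$ as $\epsilon\to0$.

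Each fixed point therefore has a sign pattern $s$, and $\bM f(x^-)=\mu_s(w,\epsilon)$ for a function that converges to $\mu_s$ in $C^1[1,C]$. Let $\epsilon$ be small. If $\mu_s<\ell'$, the domain constraint at $x^-$ fails. If $\mu_s>\ell'$, the remaining equation is
\[
w=H\big(1,\,1+H(1,\mu_s(w,\epsilon)-\ell')\big).
\]
Its right-hand side is a contraction of $[1,C]$ into itself. So each such pattern gives exactly one fixed point, and that fixed point is positive.
\end{proof}

The proof of Theorem~\ref{th:universal} uses three lemmas. Until that proof is complete, $\rho=2$ and $m:=\gamma-1$ is a positive integer. The first lemma changes variables.

Let $B$ be an irreducible nonnegative matrix on a finite set $\bX$, each of whose elements is labelled a \emph{loss state} or a \emph{gain state}. For a loss state, choose $a_x>0$ and $b_x\ge0$. Define
\[
\phi_x(\sigma):=\begin{cases}b_x+a_x/(1-\sigma),&\sigma\in[0,1],\quad x\text{ a loss state},\\[2pt]
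2-1/(1+\sigma),&\sigma\in[0,\infty],\quad x\text{ a gain state},\end{cases}
\]
with $1/0=\infty$, $1/\infty=0$, and $0\cdot\infty=0$. Consider the system
\begin{equation}\label{eq:normal}
v_x=\phi_x(\sigma_x),\qquad\sigma_x:=\Big(\sum_yB_{xy}v_y^m\Big)^{1/m},\qquad v\in(0,\infty]^{\bX}.
\end{equation}
It includes the requirement that $\sigma_x\le1$ at loss states. Call a solution \emph{small} if $\sigma_x<1/2$ at every state.

\begin{lemma}\label{le:normal}
Let $\nu_x:=\phi_x(0)$, and put $a_x:=1$ at gain states. Define
\[
K_{xy}:=B_{xy}\Big(\frac{a_x\nu_y}{\beta\nu_x}\Big)^m,\qquad\varpi(x):=\mp\frac{\beta\nu_x}{(1-\beta)a_x},
\]
with the upper sign at loss states. Then $v_x=\nu_x/((1-\beta)f(x))$ is a bijection between $\cF$ and the solutions of \eqref{eq:normal}. If there is a small solution, the model is admissible and that solution corresponds to $f^*$.
\end{lemma}

\begin{proof}
Substitution gives $\bM f(x)=|\varpi(x)|/\sigma_x$. So $f$ is in the domain of $\bT$ exactly when $\sigma_x\le1$ at loss states. Since $1/H(1,z)=1-\beta+\beta/z$,
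\[
\frac{\nu_x}{(1-\beta)\bT f(x)}=\nu_x+\frac{a_x}{1/\sigma_x\mp1}=\phi_x(\sigma_x).
\]
This proves the bijection.

Let $v$ be a small solution. As $v\ge\nu$ and $a_x\le\nu_x$, we have $\beta^m\sum_yK_{xy}\le\sigma_x^m<1$. The spectral radius of $K$ is $\delta^{-m}$, so $\beta/\delta<1$ and the model is admissible.

Let $\tilde v$ be any solution, and suppose $t:=\min_x\tilde v_x/v_x<1$. For both types of state, $\phi_x(\sigma)/\sigma$ is strictly decreasing on $(0,1/2]$. Hence $\tilde v_x\ge\phi_x(t\sigma_x)>t\phi_x(\sigma_x)=tv_x$ for all $x$, which contradicts the definition of $t$. So $\tilde v\ge v$, and $v$ corresponds to the greatest fixed point.
\end{proof}

Call a function of $t\in(0,\infty)^d$ \emph{elementary} if it has the form $c_0+\sum_{j=1}^d(c_jt_j+c_j'/t_j)$. We consider sets
\begin{equation}\label{eq:S}
S=\{t\in(0,\infty)^d:\ E_1(t)=\dots=E_d(t)=0,\ \ G_1(t)\le0,\dots,G_q(t)\le0\}
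\end{equation}
with elementary $E_j$ and $G_k$. The number of equations equals the number of variables, but an equation may be $0=0$.

\begin{lemma}\label{le:elementary}
Let $Z\subset(0,\infty)^r$ be compact and semialgebraic. There is a compact set $S$ of the form \eqref{eq:S} whose projection to the first $r$ coordinates is a bijection onto $Z$. If $Z$ is algebraic, one can take $q=0$.
\end{lemma}

\begin{proof}
A closed semialgebraic set is a finite union of sets each defined by finitely many weak polynomial inequalities \citep[Theorem 2.7.2]{BCR}. So $Z=\{\min_i\max_jp_{ij}\le0\}$ for some polynomials $p_{ij}$. Express the minima and maxima through absolute values. Working from the inside out, replace each $|p|$ by $w-1$, where $w$ is a new variable subject to $(w-1)^2=p^2$ and $w\ge1$. Then replace all equations by a single sum of squares. This lifts $Z$ bijectively to a compact set
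\[
\tilde Z=\{p_0=0,\ p_1\le0,\dots,p_q\le0\}\subset(0,\infty)^{\tilde r}
\]
with polynomials $p_k$. If $Z$ is algebraic, we skip this step and take $\tilde Z=Z$ and $q=0$.

We now append variables one at a time, each defined by an equation that sets it equal to an elementary function of the earlier ones. Say that a polynomial in the $\tilde r$ original variables is \emph{represented} if it agrees with an elementary function at all positive solutions of the defining equations. Affine functions are represented, and so are linear combinations of represented polynomials. If $p$ is represented, choose $c$ with $p+c\ge1$ on $\tilde Z$, and append
\[
u_1=p+c,\qquad u_2=u_1+1,\qquad u_3=1/u_1-1/u_2 .
\]
These are continuous and positive on $\tilde Z$. Since $1/u_3=u_1^2+u_1$, the polynomial $p^2=1/u_3-(2c+1)u_1+c^2$ is now represented. Products are obtained from $4p\tilde p=(p+\tilde p)^2-(p-\tilde p)^2$.

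After finitely many steps, $p_0,\dots,p_q$ are represented. With $d$ variables in total, there are $d-\tilde r\le d-1$ defining equations. Adding the elementary forms of $p_0=0$ and $p_k\le0$ gives a set of the form \eqref{eq:S}. It is the graph of a continuous map on $\tilde Z$, and so is compact.
\end{proof}

The next lemma is the main construction.

\begin{lemma}\label{le:main}
Let $S$ be a compact set of the form \eqref{eq:S}. There is an admissible model with $2(m+1)(d+1)+2(q+1)$ states and $\cF\ne\emptyset$ in which evaluation at $d$ of the states maps $\cF\setminus\{f^*\}$ homeomorphically onto $cS$, for some $c>0$. If $q=0$, all fixed points are positive.
\end{lemma}

\begin{proof}
\emph{Part One: the construction.}
Choose $A\ge\max(3,2m)$ with $S\subset[1/A,A]^d$, and put
\[
\psi(s):=\sum_{b=0}^m(s+b)^m,\qquad L_0:=2(d+1)\psi(A)+1,\qquad L:=2^{m+1}L_0,\qquad\tau:=\frac{2^{-m}}{q+1}.
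\]
After multiplying by positive constants, we may assume that the absolute values of the coefficients of each $E_j$ and each $G_k$ sum to at most $1/(4L)$.

Let $I:=\{0,0',1,1',\dots,d,d'\}$, with $(i')'=i$, and consider variables $w=(w_i)_{i\in I}$. Define affine functions $\hat E_j(w)$ and $\hat G_k(w)$ from $E_j$ and $G_k$ by replacing each $t_l$ with $w_l$ and each $1/t_l$ with $w_{l'}$. Put $\hat E_i:=0$ for $i\notin\{1,\dots,d\}$, and put
\[
\hat G_0(w):=2+w_{0'}-w_0 .
\]
Let $\epsilon\in(0,1)$ be a number fixed below, and write $\chi(s):=(1-\epsilon s)^m$. The states are:
\begin{itemize}
\item loss states $x=(i,b)$, for $i\in I$ and $b=0,\dots,m$, with $a_x=\epsilon$ and $b_x=b$;
\item loss states $x=k^-$, for $k=0,\dots,q$, with $a_x=1/4$ and $b_x=0$;
\item gain states $k^+$, for $k=0,\dots,q$.
\end{itemize}
Assign to each loss state a polynomial:
\[
Q_{(i,b)}(w):=\chi(w_{i'})-1+\epsilon\hat E_i(w),\qquad Q_{k^-}(w):=\epsilon\hat G_k(w).
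\]
Each $Q_x$ is a sum of one-variable polynomials of degree at most $m$, and the absolute values of its coefficients sum to at most $(2^m+4)\epsilon$. By the Vandermonde determinant, the polynomials $(s+b)^m$, $b=0,\dots,m$, form a basis of the polynomials of degree at most $m$. We can therefore write
\[
Q_x(w)=\sum_{i,b}\alpha_{x,(i,b)}(w_i+b)^m,\qquad|\alpha_{x,(i,b)}|\le C_m\epsilon,
\]
where the positive integer $C_m$ depends only on $m$. For each $i$, we use the same expansion for all the states $(i,0),\dots,(i,m)$. Now fix
\[
\epsilon:=\frac1{6m^2C_mL}.
\]
For every loss state $x$, set
\[
B_{x,(i,b)}:=\frac1L+\alpha_{x,(i,b)},\qquad B_{x,k^+}:=\frac\tau L .
\]
Set $B_{k^+,k^-}:=1$, and let all other entries be zero. Since $|\alpha_{x,(i,b)}|\le1/(4L)$, the displayed entries are positive, and $B$ is irreducible. With
\[
\Lambda:=\sum_{i,b}v_{(i,b)}^m+\tau\sum_{k=0}^qv_{k^+}^m ,
\]
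every vector $v$ satisfies
\begin{equation}\label{eq:sandwich}
\frac{3\Lambda}{4L}\le\sigma_x^m\le\frac{5\Lambda}{4L}\qquad\text{at every loss state }x.
\end{equation}
In particular,
\begin{equation}\label{eq:small}
\text{if all }v_{(i,b)}\le A+b\text{ and all }v_{k^+}\le2,\text{ then }\Lambda\le L_0\text{ and }\sigma_x<\tfrac12\text{ at loss states.}
\end{equation}
A solution of \eqref{eq:normal} with $\sigma_x<1/2$ at loss states is small, because $\sigma_{k^+}=v_{k^-}<1/2$.

\medskip\noindent
\emph{Part Two: the greatest fixed point.}
On the box $\{\phi_x(0)\le v_x\le\phi_x(1/2)\text{ for all }x\}$, the hypothesis of \eqref{eq:small} holds and $\sigma_{k^+}\le1/2$. So $v\mapsto(\phi_x(\sigma_x))_x$ maps the box into itself. Brouwer's theorem gives a solution, which is small and has $\Lambda\le L_0$. By Lemma~\ref{le:normal}, the model is admissible, and this solution is the only small one and corresponds to $f^*$.

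\medskip\noindent
\emph{Part Three: every other solution has $\Lambda=L$.}
Let $v$ be any solution, and put $\Delta:=\Lambda/L-1$. Since $\sigma_x\le1$ at loss states, \eqref{eq:sandwich} gives $\Lambda\le2L$. The states $(i,0),\dots,(i,m)$ have identical rows. Thus, with $w_i:=v_{(i,0)}$,
\[
v_{(i,b)}=w_i+b,\qquad\sigma_{(i,b)}=1-\epsilon/w_i,\qquad\epsilon<w_i\le\psi(w_i)\le2L<1/\epsilon .
\]
Both $w_i$ and $1/w_i$ lie in $(0,1/\epsilon)$. On this interval $\chi$ is strictly decreasing and
\begin{equation}\label{eq:chi}
1-m\epsilon s\le\chi(s)\le1-\epsilon s .
\end{equation}
At loss states, $\sigma_x^m=1+\Delta+Q_x(w)$. Hence
\begin{align}
\chi(1/w_i)&=\chi(w_{i'})+\Delta+\epsilon\hat E_i(w),&&i\in I,\label{eq:pair}\\
\Delta+\epsilon\hat G_k(w)&\le0,&&k=0,\dots,q.\label{eq:guard}
\end{align}

Suppose first that $\Delta\le-\epsilon$. Our scaling gives $|\hat E_i(w)|\le1/2$, so \eqref{eq:chi} and \eqref{eq:pair} yield $1-m\epsilon/w_i\le1-\epsilon/2$. Thus $w_i\le2m\le A$ for all $i$. By \eqref{eq:small}, $v$ is the small solution.

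Suppose instead that $\Delta>-\epsilon$. Then \eqref{eq:guard} with $k=0$ gives $w_0>w_{0'}+1$. Equation \eqref{eq:pair} with $i=0'$ and \eqref{eq:chi} give
\[
1-\epsilon/w_{0'}\ge\chi(w_0)+\Delta>1-2m\epsilon L-\epsilon .
\]
Therefore $w_0$ and $w_{0'}$ lie in $[1/R,R]$, where $R:=3mL$. Subtracting the equations \eqref{eq:pair} for $i=0$ and $i=0'$, we obtain
\[
\Gamma(w_0)=\Gamma(w_{0'}),\qquad\text{where }\Gamma(s):=\chi(s)+\chi(1/s)=\Gamma(1/s).
\]
We claim that $\Gamma$ is strictly decreasing on $[1,R]$. For $1<s\le R$ we have $2m\epsilon s\le1$, so Bernoulli's inequality gives
\[
\Big(\frac{1-\epsilon s}{1-\epsilon/s}\Big)^{m-1}\ge1-2(m-1)\epsilon s\,(1-s^{-2})>s^{-2}.
\]
Hence $\Gamma'(s)=-m\epsilon\big[(1-\epsilon s)^{m-1}-s^{-2}(1-\epsilon/s)^{m-1}\big]<0$, as claimed. It follows that $w_{0'}$ equals $w_0$ or $1/w_0$. The first case is excluded by $w_0>w_{0'}+1$. So $w_{0'}=1/w_0$, and \eqref{eq:pair} with $i=0$ gives $\Delta=0$.

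\medskip\noindent
\emph{Part Four: the solutions with $\Lambda=L$.}
Let $\Delta=0$. Equation \eqref{eq:pair} with $i=j'$ gives $w_{j'}=1/w_j$ for $j=0,\dots,d$. The other relations in \eqref{eq:pair} and \eqref{eq:guard} then say that
\[
t:=(w_1,\dots,w_d)\in S,\qquad s:=w_0\ge s_0:=1+\sqrt2 .
\]
The values at $k^-$ and $k^+$ are determined by $\sigma_{k^-}^m=1+\epsilon\hat G_k(w)$. Explicitly,
\[
v_{k^+}^m=U\big(1+\epsilon\hat G_k(w)\big),\qquad U(z):=\Big(1+\frac1{5-4z^{1/m}}\Big)^m\le2^m,
\]
and this remains valid when $\hat G_k(w)=0$ and $v_{k^-}=\infty$. The solution is thus determined by $(t,s)$, and the identity $\Lambda=L$ becomes
\begin{equation}\label{eq:slack}
\Theta_t(s):=\sum_{i\in I}\psi(w_i)+\tau\sum_{k=0}^qU\big(1+\epsilon\hat G_k(w)\big)=L .
\end{equation}

We show that, for each $t\in S$, equation \eqref{eq:slack} has exactly one root $s\in[s_0,2L]$. On this interval the arguments of $U$ lie in $[1/2,1]$, where $0\le U'\le2^{m+2}$. In the second sum only the term $k=0$ depends on $s$, and it contributes at most $\tau\cdot2^{m+2}\cdot2\epsilon\le8\epsilon<1$ in absolute value to the derivative. The first sum has derivative
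\[
\psi'(s)-s^{-2}\psi'(1/s)\ge\tfrac34\psi'(s)\ge\tfrac32 .
\]
So $\Theta_t$ is strictly increasing. Moreover, $\Theta_t(s_0)\le L_0<L<\Theta_t(2L)$. The root therefore exists, is unique, and exceeds $s_0$.

Conversely, take $t\in S$ and this root $s$, and define $w$ and $v$ by the formulas above. Then $\Lambda=L$. Hence $\sigma_{k^-}^m=1+\epsilon\hat G_k(w)\le1$ and $\sigma_{(i,b)}^m=\chi(w_{i'})=\chi(1/w_i)$. As $1/w_i\le2L<1/\epsilon$, the latter gives $\sigma_{(i,b)}=1-\epsilon/w_i$. So $v$ solves \eqref{eq:normal}. It is not the small solution, since $L>L_0$.

We have obtained a bijection between $\cF\setminus\{f^*\}$ and $S$. By Lemma~\ref{le:normal}, it satisfies
\[
f\big((j',0)\big)=\frac\epsilon{1-\beta}\,t_j,\qquad j=1,\dots,d.
\]
The set $\cF\setminus\{f^*\}$ is compact by Proposition~\ref{prop:structure}, so this continuous bijection is a homeomorphism. Finally, $f^*$ is positive, and any other fixed point can vanish only at a state $k^-$ with $\hat G_k(w)=0$. Because $s>s_0$, this never happens for $k=0$.
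\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:universal}]
Translate $Z$ into $(0,\infty)^r$, and apply Lemma~\ref{le:elementary} and then Lemma~\ref{le:main}. Take $x_j:=(j',0)$ for $j=1,\dots,r$. The projection of $S$ onto the translate of $Z$ is a continuous bijection between compact sets, hence a homeomorphism. If $Z$ is algebraic, then $q=0$ and all fixed points are positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
\emph{Part One: a bound on complex solutions.}
Attach to each $f\in\cF$ a vector $\xi\in[0,\infty)^N$. For each state $x$, its coordinates include $f_x:=f(x)$, $\mu_x:=\bM f(x)$, and $z_x$, together with $F_x,Z_x$ if $\rho<1$ and $G_x,M_x$ if $\gamma<1$. They satisfy $z_x=\mu_x+\varpi(x)$ and
\begin{align*}
&F_x=f_x^{1-\rho},\quad Z_x=z_x^{1-\rho},\quad F_x=1-\beta+\beta Z_x&&\text{if }\rho<1,\\
&f_x=z_x^\beta&&\text{if }\rho=1,\\
&G_x=f_x^{1-\gamma},\quad M_x=\mu_x^{1-\gamma},\quad M_x=\textstyle\sum_yK_{xy}G_y&&\text{if }\gamma<1,\\
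&\mu_x=e^{\E[\kappa\mid X_t=x]}\textstyle\prod_yf_y^{P_{xy}}&&\text{if }\gamma=1.
\end{align*}
Each equation is either \emph{affine} or \emph{monomial}, the latter meaning that it has the form $\xi_i=c\prod_j\xi_j^{a_j}$ with $c>0$ and positive real exponents.

Let $\Omega\subset\C^N$ be the set of vectors that satisfy the affine equations and whose coordinatewise moduli satisfy the monomial equations. On $\Omega$, the triangle inequality gives, state by state,
\[
|\mu|\le\bM|f|,\qquad|z|\le|\mu|+|\varpi|,\qquad|f|\le H(1,|z|).
\]
This step uses $\gamma\le1$ and $\rho\le1$. By Lemma~\ref{le:bound}, $|f|$ is bounded on $\Omega$. So are the other coordinates, and $\Omega$ is bounded.

\medskip\noindent
\emph{Part Two: a polynomial vector field.}
Suppose $\cF$ is infinite. Partition the attached vectors according to which coordinates vanish, and apply (D2) to an infinite part. This gives a $C^1$ arc $\xi(t)$ of attached vectors, with $\xi'(t)\ne0$, on which each coordinate is either identically zero or positive.

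Let $\cI\subset\C[\xi_1,\dots,\xi_N]$ be the ideal of polynomials that vanish on the arc. The polynomial ring is Noetherian, so after passing to a subarc we may assume that every further subarc has the same ideal. Then $\cI$ is prime. Indeed, if $p\tilde p\in\cI$ and $p\notin\cI$, then $\tilde p$ vanishes on a subarc, so $\tilde p\in\cI$.

Consider the following homogeneous linear equations in $\omega=(\omega_1,\dots,\omega_N)$, whose coefficients are polynomials in $\xi$:
\begin{itemize}
\item[(a)] $\omega_i=0$, for each coordinate $\xi_i$ that vanishes on the arc;
\item[(b)] $\omega_i=\sum_ja_j\omega_j$, for each monomial equation whose two sides are positive on the arc;
\item[(c)] $\sum_i\xi_i\,\partial_ip(\xi)\,\omega_i=0$, for each $p$ in a finite generating set of $\cI$.
\end{itemize}
At each point of the arc this system has a nonzero solution, namely $\omega_i=\xi_i'/\xi_i$ for the positive coordinates and $\omega_i=0$ for the others. Hence every $N\times N$ minor of its matrix belongs to $\cI$. The system therefore has a nonzero solution over the fraction field of $\C[\xi]/\cI$. Clearing denominators, we obtain polynomials $\omega_i(\xi)$, not all in $\cI$, that satisfy (a)--(c) modulo $\cI$.

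Choose a point $\xi^0$ on the arc with $\omega(\xi^0)\ne0$. By (a), $\xi_i^0\omega_i(\xi^0)\ne0$ for some $i$.

\medskip\noindent
\emph{Part Three: Liouville's theorem.}
Let $\zeta$ be the holomorphic solution of
\[
\zeta_i'(s)=\zeta_i(s)\,\omega_i(\zeta(s)),\qquad\zeta(0)=\xi^0,
\]
on the largest open disc about $0$ in $\C$ on which it exists. It is not constant, because $\zeta'(0)\neq0$.

By (c), the derivation $\sum_i\xi_i\omega_i\partial_i$ maps $\cI$ into itself. For $p\in\cI$, all derivatives of $p(\zeta(s))$ thus vanish at $0$, and $p(\zeta(s))\equiv0$. In particular, the affine equations and the relations (b) hold along $\zeta$. Furthermore,
\[
|\zeta_i(s)|=\xi_i^0\exp\Big(\operatorname{Re}\int_0^s\omega_i(\zeta(u))\,du\Big).
\]
Since the exponents are real, (b) shows that the moduli satisfy each monomial equation whose sides are positive at $\xi^0$. In each remaining monomial equation, both sides stay zero. Hence $\zeta$ takes values in the bounded set $\Omega$.

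Local solutions of a polynomial differential equation exist on discs of a common radius when the initial values range over a bounded set. If our disc had finite radius, $\zeta$ would therefore extend to a larger one. So $\zeta$ is entire, bounded, and nonconstant, contrary to Liouville's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complexity}]
A vector $f\ge0$ is a fixed point if and only if there are numbers $\mu_x$, $z_x$, and $h_x$ such that, for each $x$,
\[
z_x=\mu_x+\varpi(x)\ge0,\qquad f(x)\big((1-\beta)z_x+\beta\big)=z_x,
\]
and one of two alternatives holds. Either $\mu_x=0$ and $f$ vanishes at a successor of $x$; or $\mu_x>0$, $h_yf(y)=1$ at every successor $y$, and $\mu_x^m\sum_yK_{xy}h_y^m=1$. The existence of two distinct fixed points is therefore an existential sentence of polynomial length.

For hardness, we use the problem ETR-INV. It asks whether a given list of equations of the forms $t_i=1$, $t_i+t_j=t_k$, and $t_it_j=1$ has a solution in $[1/2,2]^n$, and it is $\exists\R$-complete \citep{AAM}. Replace the range restrictions by the equations
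\[
(t_i-\tfrac54)^2+(t_{n+i}-\tfrac54)^2=\tfrac9{16},\qquad i=1,\dots,n,
\]
in $n$ new variables. The resulting equations define a compact algebraic set $Z\subset[1/2,2]^{2n}$, which is nonempty exactly when the instance is solvable. The model of Theorem~\ref{th:universal} is admissible, has a fixed point, and has only positive fixed points. It has a second one exactly when $Z\ne\emptyset$.

It remains to check that the model can be computed in polynomial time. Each equation has degree at most two, at most three variables, and bounded rational coefficients. In Lemma~\ref{le:elementary}, representing its square takes a bounded number of steps with bounded integer constants $c$. So $d$ is linear in the size of the instance, and the bound $A$ in Lemma~\ref{le:main} can be an integer that depends only on $m$. The formulas for $L$, $\epsilon$, $B$, $K$, and $\varpi$ then give rational numbers of polynomial length in polynomial time.
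\end{proof}

\end{document}
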